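\documentclass[reqno]{amsart}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newcommand{\Ebb}{\mathbb{E}}
\newcommand{\Pbb}{\mathbb{P}}
\newcommand{\Rbb}{\mathbb{R}}
\newcommand{\bbf}{\mathbf{b}}
\newcommand{\rbf}{\mathbf{r}}
\newcommand{\Cbf}{\mathbf{C}}
\newcommand{\Gbf}{\mathbf{G}}
\newcommand{\wstar}{\mathbf{w}^\star}
\newcommand{\what}{\widehat{\mathbf{w}}}
\newcommand{\Xb}{\overline{X}{}}
\newcommand{\nrm}[1]{\left\Vert #1\right\Vert}
\newcommand{\Tr}{\operatorname{Tr}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemm}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{assump}{Assumptions}
\newtheorem{rmrk}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}

\title{A Short Convergence Proof for WSINDy on Particle Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
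We give a short proof of the theorem of Messenger and Bortz that weak-form least squares recovers the coefficients of an interacting particle system with expected error $\mathcal{O}(h+N^{-1/2}+\Delta t^\eta)$. Here $N$ is the number of particles, $h$ the histogram bin width, $\Delta t$ the sampling interval and $\eta$ the H\"older exponent of the paths. The proof rests on one identity: the fully discrete residual is the time integral in It\^o's formula with its arguments rounded to the grid. A single Lipschitz estimate then replaces the separate analyses of the histogram, the discrete convolution and the trapezoidal rule. We prove the theorem under its original hypotheses. When the diffusion matrix is locally Lipschitz, the same argument also allows Brownian paths and measurement noise.
\end{abstract}

\maketitle

\section{Problem Statement}\label{sec:problem}

Let $X^{(1)}_t,\dots,X^{(N)}_t\in\Rbb^d$, $0\le t\le T$, solve
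\begin{equation}\label{sde}
dX^{(i)}_t=-\Big(\frac1N\sum_{j=1}^N\nabla K^\star\big(X^{(i)}_t-X^{(j)}_t\big)+\nabla V^\star\big(X^{(i)}_t\big)\Big)dt+\sigma^\star\big(X^{(i)}_t\big)\,dB^{(i)}_t,
\end{equation}
where the $B^{(i)}$ are independent Brownian motions for a common filtration $(\mathcal{F}_t)$ and the initial positions are i.i.d.\ with law $\mu_0$. We write $a:=\sigma^\star(\sigma^\star)^T$ for the diffusion matrix. One realization is observed at times $0=t_1<\dots<t_L=T$, whose largest gap is $\Delta t$.

The estimator of Messenger and Bortz \cite{MB} bins each snapshot into a histogram of width $h$ and inserts the histograms into the weak form of the mean-field equation. This gives a linear system $\Gbf\mathbf{w}\approx\bbf$ for the coefficients $\wstar$ of $(K^\star,V^\star,a)$ in a finite library. We are concerned with the following problem.

\medskip
\noindent\textbf{(P)} Bound the error $\Ebb\nrm{\what-\wstar}_1$ of the least-squares solution $\what=\Gbf^\dagger\bbf$ in terms of $h$, $N$ and $\Delta t$.

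\section{Background}

The estimator is a version of WSINDy, the weak form of sparse identification of nonlinear dynamics \cite{MBpde}. Problem \textbf{(P)} was answered in \cite[Theorem 4.1]{MB} with the bound $C(h+N^{-1/2}+\Delta t^\eta)$.\footnote{Statement numbers in \cite{MB}, and our comments on its proofs, refer to the arXiv version of October 2021.} The proof there compares three residuals: continuous, discrete in space, and discrete in both space and time. The first is a martingale term (Lemma 4.2 there). The step to the second is split into an interaction error and several linear errors (Lemma 4.3). The step to the third splits the trapezoidal error on each time interval into two weighted integrals (Lemma 4.4). The integrands are by then discontinuous in space, so the spatial estimate has to be made again.

Two recent papers analyze related estimators that use no histogram. Wei and Lu \cite{WL} study a self-test loss as the number of independent experiments grows, and obtain second order in $\Delta t$ for a $C^6_b$ library. Inoue and Kalise \cite{IK} treat a globally Lipschitz force and a known constant diffusivity. They allow measurement noise and derive the conditioning of the linear system from its mean-field limit, while the order of the time quadrature is one of their hypotheses. Neither result contains the theorem of \cite{MB}, and we know of no proof of it other than its authors'.

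The tools used below are standard. The martingale identity is the one used in \cite{MB,IK,WL}. Summing against a histogram amounts to moving each particle to the center of its bin. This is the nearest-grid-point rule of particle-mesh codes \cite{HE}, and it appears in \cite[Lemma 4.1]{MB} as a piecewise constant approximation of the test function. Writing a sum over time steps as an integral along a piecewise constant path is customary for Euler schemes \cite{HMS}. Comparing two measures by pairing their points has been used in mean-field theory since Dobrushin \cite{Dob}. What we add is to round time and space together, inside a single function of two particles, before estimating anything.

\subsection{Contributions}

\begin{enumerate}[label=(\Roman*)]
\item We prove \cite[Theorem 4.1]{MB} from It\^o's formula, an exact formula for the residual (Lemma \ref{lem:round}) and the product rule for Lipschitz functions (Lemma \ref{lem:lip}). There is no semi-discrete residual, no separate interaction error and no error analysis of a quadrature rule.
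\item We cover a case that the original argument passes over. That argument treats $a$ as locally Lipschitz, although its hypotheses make $\sigma^\star$ only $\frac12$-H\"older. Lemma \ref{lem:rough} supplies the missing case and is needed for nothing else.
\item Lemma \ref{lem:rough} also shows that the original path hypothesis, whose H\"older constant is not random, excludes Brownian motion. For locally Lipschitz $a$ our proof makes no use of this fact, and it applies to Brownian particles as well (Corollary \ref{cor:noise}).
\end{enumerate}

\subsection{Paper Organization}

Section \ref{sec:weak} derives the weak form satisfied by the particles. Section \ref{sec:alg} defines the estimator and proves the theorem. Section \ref{sec:examples} gives two examples on the scope of the hypotheses, and Section \ref{sec:discussion} concludes. Only basic It\^o calculus \cite[Chapter 3]{KS} is used without proof.

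\section{Review of the weak form}\label{sec:weak}

Given a compactly supported test function $\psi\in C^3(\Rbb^d\times(0,T))$, define
\begin{equation}\label{F}
F(x,y,t):=\partial_t\psi(x,t)-\nabla\psi(x,t)\cdot\big(\nabla K^\star(x-y)+\nabla V^\star(x)\big)+\tfrac12\Tr\big(\nabla^2\psi(x,t)\,a(x)\big).
\end{equation}
Apply It\^o's formula to $\psi(X^{(i)}_t,t)$, which vanishes at $t=0$ and $t=T$, and average over $i$. This gives
\begin{equation}\label{S}
S:=\frac1{N^2}\sum_{i,j=1}^N\int_0^TF\big(X^{(i)}_t,X^{(j)}_t,t\big)\,dt
=-\frac1N\sum_{i=1}^N\int_0^T\nabla\psi\big(X^{(i)}_t,t\big)^T\sigma^\star\big(X^{(i)}_t\big)\,dB^{(i)}_t .
\end{equation}
For continuous $\sigma^\star$ the function $\nabla\psi^T\sigma^\star$ is bounded, because it has compact support. The $N$ stochastic integrals are orthogonal, so the It\^o isometry yields
\begin{equation}\label{ito}
\Ebb|S|\le\big(\Ebb S^2\big)^{1/2}\le\nrm{\nabla\psi^T\sigma^\star}_\infty\sqrt{T/N}.
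\end{equation}

\section{Algorithm}\label{sec:alg}

\subsection{Linear System}

Cover the observed positions by a grid of disjoint cubic bins of side $h$, and let $\Cbf$ be the set of bin centers. The histogram $U_t$ is defined by letting $h^dU_t(c)$ be the fraction of particles that lie in the bin centered at $c$ at time $t$. As in \cite{MB}, integrals and convolutions are computed by
\[
\langle f,g\rangle:=\sum_{\ell=1}^L\omega_\ell\,h^d\sum_{c\in\Cbf}f(c,t_\ell)\cdot g(c,t_\ell),
\qquad
f*U_t(c):=h^d\sum_{c'\in\Cbf}f(c-c')\,U_t(c').
\]
Here $\omega_\ell=\frac12(t_{\ell+1}-t_{\ell-1})$, with $t_0:=0$ and $t_{L+1}:=T$, are the trapezoidal weights. Given test functions $\psi_1,\dots,\psi_n$ and a finite library $(K_m)$, $(V_m)$, $(\sigma_m)$, set $\bbf_k=\langle\partial_t\psi_k,U\rangle$ and $\Gbf=[\Gbf^K\ \Gbf^V\ \Gbf^\sigma]$, where\footnote{The sign of $\Gbf^\sigma$ is the one dictated by the weak form. The pseudocode in \cite{MB} has the opposite sign, which only changes the signs of the corresponding entries of $\what$ and $\wstar$.}
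\[
\Gbf^K_{km}=\langle\nabla\psi_k,U\,\nabla K_m*U\rangle,\qquad
\Gbf^V_{km}=\langle\nabla\psi_k,U\,\nabla V_m\rangle,\qquad
\Gbf^\sigma_{km}=-\tfrac12\big\langle\Tr(\nabla^2\psi_k\,\sigma_m\sigma_m^T),U\big\rangle .
\]
The estimator is $\what=\Gbf^\dagger\bbf$, where $\Gbf^\dagger$ is the pseudoinverse.

\subsection{Convergence}

The hypotheses are those of \cite{MB}, in the same order.

\begin{assump}\label{assump}
There are constants $p\ge1$, $\eta\in(0,1]$, $C_\eta$, $C_p$ and $C_\Gbf$, independent of $N$, $h$ and $\Delta t$, with the following properties.\footnote{As usual, H\"older exponents are at most one; for $\eta>1$, (I) would say that no particle moves. The constant $C_\eta$ is not random in \cite{MB}, where it appears in bounds on expectations. For random constants see Remark \ref{rem}.}
\begin{enumerate}[label=(\Roman*)]
\item The particles form a strong solution of \eqref{sde}, and almost surely $|X^{(i)}_t-X^{(i)}_s|\le C_\eta|t-s|^\eta$ for all $i,s,t$.
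\item $\int|x|^p\,d\mu_0(x)<\infty$.
\item For all $x,y\in\Rbb^d$,
\[|\nabla K^\star(x)-\nabla K^\star(y)|+|\nabla V^\star(x)-\nabla V^\star(y)|\le C_p|x-y|\big(1+\max\{|x|,|y|\}^{p-1}\big).\]
\item For all $x,y\in\Rbb^d$, in the Frobenius norm,
\[\nrm{\sigma^\star(x)-\sigma^\star(y)}_F\le C_p|x-y|^{1/2}\big(1+\max\{|x|,|y|\}^{(p-1)/2}\big).\]
\item Each $\psi_k$ is $C^3$ with compact support in $\Rbb^d\times(0,T)$. Almost surely, $\Gbf$ has full column rank and $\nrm{\Gbf^\dagger}_1\le C_\Gbf$ in the induced $1$-norm.
\item $K^\star$, $V^\star$ and $a$ are linear combinations of the $K_m$, the $V_m$ and the $\sigma_m\sigma_m^T$ respectively, with coefficient vector $\wstar$.
\end{enumerate}
\end{assump}

Throughout, $C$ denotes a constant independent of $N$, $h$, $\Delta t$ and the extent of the grid. Let $\rbf:=\bbf-\Gbf\wstar$ be the residual. Fix $k$, and let $F$ and $S$ be given by \eqref{F} and \eqref{S} with $\psi=\psi_k$. Define the \emph{rounded time} (ties broken downward) and the \emph{rounded paths} by
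\[
\bar t:=\text{the sampling time nearest to }t,\qquad
\Xb^{(i)}_t:=\text{the center of the bin containing }X^{(i)}_{\bar t}.
\]
The residual is then $S$ with every argument rounded.

\begin{lemm}\label{lem:round}
Under {\rm(VI)},
\[
\rbf_k=\frac1{N^2}\sum_{i,j=1}^N\int_0^TF\big(\Xb^{(i)}_t,\Xb^{(j)}_t,\bar t\,\big)\,dt .
\]
\end{lemm}

\begin{proof}
By linearity, and since $h^d\sum_{c'}U_{t_\ell}(c')=1$,
\[
\rbf_k=\sum_{\ell=1}^L\omega_\ell\sum_{c,c'\in\Cbf}F(c,c',t_\ell)\;h^dU_{t_\ell}(c)\;h^dU_{t_\ell}(c').
\]
Now $h^dU_{t_\ell}(c)$ is the fraction of indices $i$ with $\Xb^{(i)}_{t_\ell}=c$, and $\omega_\ell$ is the length of $\{t\in[0,T]:\bar t=t_\ell\}$.
\end{proof}

It remains to see how much rounding can change $F$.

\begin{lemm}\label{lem:lip}
Assume {\rm(III)} and {\rm(IV)}, and let $z=(x,y,t)$ and $z'=(x',y',t')$. If $a$ is locally Lipschitz, or if $\sigma^\star$ vanishes at one of $x,x'$, then
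\[
|F(z)-F(z')|\le C\,(1+|y|+|y'|)^p\,|z-z'| .
\]
\end{lemm}

\begin{proof}
The function $F$ is a linear combination of products $uv$, where $u$ is a first or second derivative of $\psi$, and $v$ is $1$ or an entry of $\nabla K^\star(x-y)$, $\nabla V^\star(x)$ or $a(x)$. Each $u$ is bounded and Lipschitz, and vanishes for $x$ outside a fixed closed ball $Q$. There is nothing to prove if $x,x'\notin Q$, so by symmetry let $x\in Q$. We have
\[
|u(z)v(z)-u(z')v(z')|\le|u(z)-u(z')|\,|v(z)|+|u(z')|\,|v(z)-v(z')| .
\]
In the first term, $|v(z)|\le C(1+|y|)^p$ by (III) and (IV). The second term vanishes unless $x'\in Q$ too, and then $|v(z)-v(z')|\le C(1+|y|+|y'|)^{p-1}|z-z'|$. For the forces this is (III). For $a$ it is either assumed, or $\sigma^\star$ vanishes at one of the two points, in which case (IV) gives $\nrm{a(x)-a(x')}_F\le\nrm{\sigma^\star(x)-\sigma^\star(x')}_F^2\le C|x-x'|$.
\end{proof}

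The next lemma can be skipped when $a$ is locally Lipschitz, as it is in every example of \cite{MB}.

\begin{lemm}\label{lem:rough}
Under {\rm(I)}, {\rm(III)} and {\rm(IV)}, almost surely $\sigma^\star(X^{(i)}_t)=0$ for all $i$ and $t$.
\end{lemm}

\begin{proof}
By continuity and countable additivity, it suffices to show that the event
\[
A=\big\{\max\nolimits_j|X^{(j)}_s|\le R,\ \ |e^T\sigma^\star(X^{(i)}_s)|\ge2\kappa\big\}\in\mathcal{F}_s
\]
is null for each $i$, each $s<T$, each coordinate vector $e$ and all $R,\kappa>0$. For $t\ge s$ let $M_t=\mathbf{1}_A\int_s^te^T\sigma^\star(X^{(i)}_u)\,dB^{(i)}_u$. On $A$, (I) keeps all particles in a fixed ball, so \eqref{sde} and (III) give $|M_t|\le R'$ for a constant $R'$. By (I) and (IV) there is a constant $\delta\in(0,T-s]$ such that $|e^T\sigma^\star(X^{(i)}_u)|\ge\kappa$ on $A$ for $s\le u\le s+\delta$. Thus the quadratic variation satisfies $[M]_{s+\delta}\ge\kappa^2\delta$ on $A$.

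For $\lambda>0$ the local martingale $Z=\exp(\lambda M-\frac12\lambda^2[M])$ is bounded, so it has mean one. It equals one off $A$. Hence
\[
\Pbb(A)=\Ebb[\mathbf{1}_AZ_{s+\delta}]\le\exp\big(\lambda R'-\tfrac12\lambda^2\kappa^2\delta\big)\longrightarrow0\qquad\text{as }\lambda\to\infty.\qedhere
\]
\end{proof}

\begin{thm}[{\cite[Theorem 4.1]{MB}}]\label{thm:main}
Under Assumptions \ref{assump},
\[
\Ebb\nrm{\what-\wstar}_1\le C\big(h+N^{-1/2}+\Delta t^\eta\big).
\]
\end{thm}

\begin{proof}
We may take $h\le1$, since $\nrm{\what}_1\le C_\Gbf\nrm{\bbf}_1\le C_\Gbf T\sum_k\nrm{\partial_t\psi_k}_\infty$ for every $h$. Subtract \eqref{S} from the identity of Lemma \ref{lem:round} and apply Lemma \ref{lem:lip}. (If $a$ is not locally Lipschitz, Lemma \ref{lem:rough} provides its other hypothesis.) Almost surely,
\begin{equation}\label{key}
|\rbf_k-S|\le\frac{C}{N^2}\sum_{i,j=1}^N\int_0^T\Big(1+|X^{(j)}_t|+|\Xb^{(j)}_t|\Big)^p\Big(|\Xb^{(i)}_t-X^{(i)}_t|+|\Xb^{(j)}_t-X^{(j)}_t|+\Delta t\Big)dt .
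\end{equation}
By (I), rounding moves each particle by at most $\sqrt d\,h+C_\eta\Delta t^\eta$. Since $\Delta t\le T^{1-\eta}\Delta t^\eta$, the second factor is at most $C(h+\Delta t^\eta)$. By (I) again, the first factor is at most $C(1+|X^{(j)}_0|)^p$, whose mean is bounded by (II). Together with \eqref{ito}, this gives
\[
\Ebb|\rbf_k|\le C\big(h+N^{-1/2}+\Delta t^\eta\big).
\]
Finally $\Gbf^\dagger\Gbf=I$ by (V), so $\nrm{\what-\wstar}_1=\nrm{\Gbf^\dagger\rbf}_1\le C_\Gbf\sum_{k=1}^n|\rbf_k|$.
\end{proof}

For locally Lipschitz $a$, inequality \eqref{key} requires nothing of the paths. We can therefore drop (I), and allow measurement errors at the same time.

\begin{cor}\label{cor:noise}
Assume {\rm(III)}, {\rm(IV)} and {\rm(VI)}, with $a$ locally Lipschitz and each $\psi_k\in C^3_c(\Rbb^d\times(0,T))$. Suppose that the solution of \eqref{sde} satisfies $\sup_{N,i,t}\Ebb|X^{(i)}_t|^{2p}<\infty$. Let the histograms be built from $X^{(i)}_{t_\ell}+\varepsilon^{(i)}_\ell$, where $\Ebb|\varepsilon^{(i)}_\ell|^{2p}\le\epsilon^{2p}$. Then for $h,\epsilon\le1$, with $C$ also independent of $\epsilon$,
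\[
\Ebb\nrm{\rbf}_1\le C\big(h+N^{-1/2}+\Delta t^{1/2}+\epsilon\big).
\]
A bound of the same form holds for $\Ebb[\mathbf{1}_E\nrm{\what-\wstar}_1]$, where $E$ is the event that $\Gbf$ has full column rank and $\nrm{\Gbf^\dagger}_1\le C_\Gbf$.
\end{cor}

\begin{proof}
Let $\Xb^{(i)}_t$ now be the bin center of the measured position at time $\bar t$. Lemma \ref{lem:round} and \eqref{key} are unchanged. By (III), (IV) and the moment bound, the drift and diffusivity of each particle are bounded in $L^2(\Pbb)$, so $\Vert X^{(i)}_t-X^{(i)}_s\Vert_{L^2}\le C|t-s|^{1/2}$. The two factors in \eqref{key} therefore have $L^2$ norms at most $C$ and $C(h+\Delta t^{1/2}+\epsilon)$. The Cauchy--Schwarz inequality and \eqref{ito} give the first claim. The second follows because $\what-\wstar=\Gbf^\dagger\rbf$ on $E$.
\end{proof}

\begin{rmrk}\label{rem}\leavevmode
\begin{itemize}
\item Under Assumptions \ref{assump} exactly as stated, Lemma \ref{lem:rough} gives $S=0$, so the term $N^{-1/2}$ can be deleted from Theorem \ref{thm:main}. We have kept \eqref{ito} in the proof so that it applies when noise is present.
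\item Suppose that $a$ is locally Lipschitz and that $C_\eta$ in (I) is replaced by a random variable $H_i$ for each particle. The two factors in \eqref{key} are then at most $C(1+|X^{(j)}_0|+H_j)^p$ and $C(1+H_i+H_j)(h+\Delta t^\eta)$. Hence Theorem \ref{thm:main} still holds, provided that
\[\sup_{N,i,j}\Ebb\big[(1+|X^{(j)}_0|+H_j)^p(1+H_i)\big]<\infty .\]
\end{itemize}
\end{rmrk}

\section{Examples}\label{sec:examples}

Neither example is needed for the proofs above.

\subsection{Lipschitz Coefficients}

Let $\nabla K^\star$ and $\nabla V^\star$ be Lipschitz, let $\sigma^\star$ be bounded and Lipschitz, and let $\mu_0$ have a finite second moment. Then (III) and (IV) hold with $p=1$, and $a$ is Lipschitz. By \eqref{sde}, the function $m(t)=\max_i\Ebb|X^{(i)}_t|^2$ satisfies $m(t)\le C+C\int_0^tm(s)\,ds$, so Gronwall's inequality bounds it uniformly in $N$. Corollary \ref{cor:noise} thus applies to any library satisfying (VI). This includes a constant nonzero diffusivity, for which (I) fails.

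\subsection{A Rough Diffusivity}

Without (I), condition (IV) alone does not give a residual of order $h$. This is why the general case of Theorem \ref{thm:main} calls for a step such as Lemma \ref{lem:rough}. Take $d=2$, $K^\star=V^\star=0$, $\mu_0=\delta_0$ and
\[
\sigma^\star(x)=\operatorname{diag}\Big(\sqrt{1+|x_2|^{1/2}},\;0\Big),
\]
which satisfies (IV) with $p=1$. Let the library consist of $\sigma^\star$ alone, and use one test function $\psi$. The particles are independent standard Brownian motions on the axis $x_2=0$. With the bins $h(q+[0,1)^2)$, $q\in\mathbb{Z}^2$, every occupied bin has its center at height $h/2$. Therefore
\[
\rbf=\rbf^0+\tfrac12\sqrt{h/2}\;\langle\partial_{x_1}^2\psi,U\rangle,
\]
where $\rbf^0$ is the residual for the constant diffusivity $\operatorname{diag}(1,0)$, which generates the same particles.

Let $h\to0$ with $N^{-1}\le h^2$ and $\Delta t\le h^2$. Corollary \ref{cor:noise} gives $\Ebb|\rbf^0|\le Ch$. If $\rho_t$ is the centered Gaussian density of variance $t$, then bounded convergence and integration by parts give
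\[
\Ebb\langle\partial_{x_1}^2\psi,U\rangle\longrightarrow\int_0^T\!\!\int_\Rbb\psi\big((x_1,0),t\big)\,\rho_t''(x_1)\,dx_1\,dt .
\]
The limit is positive if $\psi\ge0$ is supported in $\{x_1^2>t\}$ and does not vanish identically on the axis. For such $\psi$, $\Ebb|\rbf|$ is of exact order $h^{1/2}$.

\section{Discussion}\label{sec:discussion}

The histogram and the trapezoidal rule both act on the data by displacing it, one in space and the other in time. Seen this way, the discretization error is a Lipschitz constant times a displacement, and the rest of the residual is an average of $N$ orthogonal stochastic integrals. Unequal sampling intervals need no extra work, and measurement error is one more displacement.

As in \cite{MB}, the bound on $\Gbf^\dagger$ is a hypothesis, and the result concerns ordinary least squares with a single experiment. In the setting of Corollary \ref{cor:noise} one would also like to know that the event $E$ has high probability. A statement of this kind is proved for the mesh-free estimator in \cite{IK}; we have not attempted it for histograms.

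\end{document}
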